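# THE BIT COMPLEXITY OF DISTRIBUTED SUMCOR GENERALIZED CCA: NEARLY MATCHING ACCURACY EXPONENTS FOR MANY VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized canonical correlation analysis (GCCA) extracts $K$ shared components from $I$ views of $J$ entities. When the views are held by different nodes, its MAX-VAR formulation can be solved with coarsely quantized messages. It has been suggested that this efficiency may carry over to the sum-of-correlations (SUMCOR) formulation. This work shows how far it can. For fixed $I$ and $K$, we give a protocol that reaches the global SUMCOR optimum within additive error $\epsilon$ using $J\epsilon^{-IK(K+1)/4-4}$ bits, up to logarithmic factors. We then construct views on which every randomized interactive protocol needs $J\epsilon^{-(I-110)K(K+1)/4}$ bits, provided that $I>110$, $\epsilon$ is small enough, and $\epsilon^{-2IK(K+1)}\le J\le 2^{1/\epsilon}$. When $J$ is a sufficiently large power of $1/\epsilon$, the optimal exponent is therefore asymptotic to $IK(K+1)/4$ as $I$ grows. The corresponding exponent for MAX-VAR is at most one. Local computation is unrestricted throughout.

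***Index Terms*—** Distributed GCCA, sum of correlations, communication complexity, lower bounds.

## 1. INTRODUCTION

*Canonical correlation analysis* (CCA) [1] finds highly correlated linear features in two descriptions of the same entities. With more than two descriptions, or *views*, there are several inequivalent *generalized CCA* (GCCA) criteria [2]. MAX-VAR fits all views to one latent representation and is an eigenvalue problem [3]. SUMCOR maximizes the total pairwise correlation and normalizes each view separately.

When the views belong to different agents, communication can dominate the cost of GCCA. Shrestha and Fu [4, 5] combined quantization with error feedback for MAX-VAR. They reported savings of about 90% and, given an eigengap, proved geometric convergence to a neighborhood of the optimum. They also remarked in [4] that the idea might extend to SUMCOR. This is plausible, since distributed SUMCOR algorithms [6, 7] exchange messages of the same shape. However, those algorithms guarantee only stationary points.

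Earlier results do not give the number of bits needed for a global solution. SUMCOR is NP-hard when the number of views grows [8], but this does not restrict agents with unlimited computing power. Quadratic programs with a fixed number of constraints can be solved in polynomial time [9, 10], using centralized methods whose exponent falls on the dimension. The closest communication lower bounds that we know in the literature concern convex optimization [11, 12] and subspace problems [13, 14].

In this work, we show that with many views, each scalar constraint of SUMCOR costs essentially a factor of $\epsilon^{-1/2}$ in bits per entity. The upper bound comes from one Krylov space that serves all values of the Lagrange multipliers. For the lower bound, which needs more than 110 views and $J$ in the range stated above, we make the multipliers encode a hidden word. Testing a word requires passing a vector through many nodes, and no protocol can share much work between different words. Since the bound covers all protocols, no choice of compressor or feedback rule avoids it.

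## 2. PROBLEM STATEMENT

Node $i\in[I]$ holds a view $X_i\in\mathbb R^{J\times N_i}$ of rank at least $K$. Let $P_i=X_iX_i^\dagger$. The SUMCOR problem is

$$f^\star=\max_{\{Q_i\}}\ \sum_{i\ne j}\operatorname{tr}(Q_i^\top X_i^\top X_jQ_j)\quad\text{subject to}\quad Q_i^\top X_i^\top X_iQ_i=\mathbf I_K. \tag{1}$$

It has $p=IK(K+1)/2$ scalar constraints.

The nodes exchange bits with a server that holds no data. A protocol may use any number of rounds, shared randomness, and arbitrary measurable local computation. On every input, with probability at least $2/3$, the nodes must output feasible $Q_i$ with objective value at least $f^\star-\epsilon$. Let $\mathsf B(J,\epsilon)$ be the smallest worst-case total number of bits that achieves this.

Throughout, $I$ and $K$ are fixed, and hidden constants depend only on them. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The orthogonal projector onto $V$ is $P_V$. Eigenvalues are listed in descending order.

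## 3. PROPOSED APPROACH

### 3.1. The Communication Primitive in [3, 4]

In distributed MAX-VAR, the server sends a $J\times K$ matrix $G$, and node $i$ returns an approximation of $P_iG$. Our protocol uses the same operation.

Stack $G_1,\dots,G_I\in\mathbb R^{J\times K}$ into $x=\operatorname{vec}(G_1,\dots,G_I)/\sqrt{IK}\in\mathbb R^N$, where $N=IJK$. Write $\sum_{i\ne j}\operatorname{tr}(G_i^\top P_iP_jG_j)$ as $x^\top A_0x$. Write the distinct entries of the matrices $G_i^\top P_iG_i$ as $x^\top A_1x,\dots,x^\top A_px$. These $A_j$ are symmetric with norm $O(1)$, and an optimal solution of (1) gives a unit vector $x^\star$. A product with $A(w)=\sum_{j=0}^pw_jA_j$ takes two calls of the primitive.

### 3.2. Proposed: One Krylov Space for All Multipliers

The right multiplier $w$ is unknown. However, $A(w)^j$ is a polynomial in $w$, so its values on a grid determine it everywhere. Algorithm 1 uses this fact, with $\eta$ a small constant multiple of $\epsilon$, $k=\lceil\eta^{-2}\rceil$, and the integer $T$ a large constant multiple of $\eta^{-1/2}\log(N/\eta)$.

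**Algorithm 1**

1. The server draws a standard Gaussian matrix $\Omega\in\mathbb R^{N\times k}$.
2. For all $w\in\{0,\dots,T\}^{p+1}$ and $0\le j\le T$, compute $A(w)^j\Omega$ using $O(T\log T)$ bits per entry. Let $V$ be the span of the computed columns. If $k>N$, use $V=\mathbb R^N$ instead.
3. Multiply an orthonormal basis of $V$ by $A_0,\dots,A_p$, at the same precision.
4. The server maximizes the objective over unit vectors of $V$ with constraint violation $O(\eta)$. It sends the resulting $G_i$ to node $i$.
5. Node $i$ outputs $Q_i$ such that $X_iQ_i$ is the polar factor of $P_iG_i$.

### 3.3. Choice of Hard Views

The lower bound starts from the reverse triangle inequality of Minkowski space: future-pointing vectors with a fixed sum have the largest total length exactly when they are parallel. We use it to make SUMCOR search for an approximate null vector of a matrix pencil with almost $p$ free parameters. Objective accuracy $\epsilon$ distinguishes about $\epsilon^{-1/2}$ values of each parameter.

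The parameters select a product of rotations. The null vector records the trajectory of a vector under this product, as in the Feynman–Kitaev construction [15].

### 3.4. Communication Analysis

**Theorem 1** *Fix $I\ge2$ and $K\ge1$.*

*(a) For all $J$ and $0<\epsilon\le1/2$,*
$$\mathsf B(J,\epsilon)=O\big(J\,\epsilon^{-IK(K+1)/4-4}\log^{O(1)}(J/\epsilon)\big).$$

*(b) If $I>110$, there is $\epsilon_0=\epsilon_0(I,K)>0$ such that, whenever $0<\epsilon\le\epsilon_0$ and $\epsilon^{-2IK(K+1)}\le J\le2^{1/\epsilon}$,*
$$\mathsf B(J,\epsilon)\ge J\,\epsilon^{-(I-110)K(K+1)/4}.$$
*This holds even if every view has orthonormal columns.*

For polynomial $J$ in the range of (b), Theorem 1 determines the exponent within an additive $O(K^2)$, with an absolute implied constant. For $K=1$, the exponent is $I/2\pm O(1)$. In contrast, Section 4 shows that MAX-VAR needs only $J\epsilon^{-1}$ bits, up to logarithmic factors.

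A scheme like that of [4] sends $O(J)$ bits per iteration. Under the conditions of (b), it must therefore run for $\Omega(\epsilon^{-(I-110)K(K+1)/4})$ iterations on some SUMCOR inputs.

## 4. PROOF OF THE UPPER BOUND

Call a subspace $V$ *adapted* to a symmetric matrix $A$ if:

- (i) every unit eigenvector with eigenvalue at least $\lambda_k(A)+\eta$ lies within $\eta$ of $V$;
- (ii) for $j\le k$, the $j$th eigenvalue of the compression of $A$ to $V$ is at least $\lambda_j(A)-3\eta$.

The first lemma is the usual block Krylov argument [16], with rounding errors included.

**Lemma 1** *Let $\|A\|=O(1)$ and $k\le N$, and fix a constant $a>0$. For suitable constants in $T$, the following holds with probability at least $1-\eta^a$. Every subspace within $2^{-C T}$ of all columns of $A^j\Omega$, $j\le T$, is adapted to $A$. Here $C$ is a large constant.*

*Proof.* Let $U$ contain the top $k$ eigenvectors. The square Gaussian matrix $U^\top\Omega$ satisfies $\Pr[\|(U^\top\Omega)^{-1}\|\ge t]\le2.35\sqrt k/t$ [17]. Thus, with the required probability, $\|\Omega\|$ and $\|(U^\top\Omega)^{-1}\|$ are at most some $\omega=(N/\eta)^{O(1)}$.

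Let $\chi$ be the degree-$T$ Chebyshev polynomial of $[-\|A\|-2,\lambda]$. It is bounded by one on that interval and is at least $\omega^2\eta^{-2}$ on $[\lambda+\eta,\infty)$.

First take $\lambda=\lambda_k$. Let $u$ be a unit vector spanned by eigenvectors with eigenvalues at least $\lambda_k+\eta$. Choose $c$ with $UU^\top\chi(A)\Omega c=u$. Then $|\Omega c|\le\eta^2$, so $|\chi(A)\Omega c-u|\le\eta^2$. This gives (i), and it gives (ii) when $\lambda_j\ge\lambda_k+\eta$.

Next take $\lambda=\lambda_k-\eta$. The range of $\chi(A)\Omega$ has dimension $k$. Each unit vector in it has a component of norm at most $\eta^2$ on eigenvalues below $\lambda$. Courant–Fischer gives the remaining cases of (ii).

All vectors used have $|c|\le1$, and $\chi$ has coefficients of size $2^{O(T)}$. The permitted errors therefore change these vectors and their Rayleigh quotients by $O(\eta^2)$. ∎

Applying Lemma 1 to $A=\sum_iP_i$ with $k=K$ solves MAX-VAR to accuracy $O(\eta)$. It takes $O(T)$ products at $O(T)$ bits per entry, which proves the comparison in Section 3.4.

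For a symmetric matrix $\Gamma$, let $\mathcal A(\Gamma)=(\operatorname{tr}A_j\Gamma)_{j=0}^p$, and put $a^\star=\mathcal A(x^\star x^{\star\top})$.

**Lemma 2** *Let $k=\lceil\eta^{-2}\rceil\le N$. The input determines a set $\mathcal W$ of $\eta^{-O(1)}$ vectors, each of norm at most 2, with the following property. Any subspace adapted to $A(w)$ for all $w\in\mathcal W$ contains a unit vector $x$ with $|\mathcal A(xx^\top)-a^\star|=O(\eta)$.*

*Proof.* Let $(y,\Gamma)$ maximize
$$\eta\operatorname{tr}\Gamma-\frac1{2\eta}|\mathcal A(yy^\top+\Gamma)-a^\star|^2$$
subject to $|y|^2+\operatorname{tr}\Gamma=1$ and $0\preceq\Gamma\preceq\mathbf I/k$. Comparison with $(x^\star,0)$ shows that $w^\star=(a^\star-\mathcal A(yy^\top+\Gamma))/\eta$ has norm at most $\sqrt2$. Let $\mathcal W$ consist of $w^\star$ and an $\eta$-net of the unit sphere. Let $V$ be adapted as in the statement.

Suppose $y\ne0$. Varying its direction gives $A(w^\star)y=\lambda y$ for some $\lambda$. Now move $\Gamma$ toward any $0\preceq\Gamma'\preceq\mathbf I/k$, rescaling $y$ to stay feasible. First-order optimality shows that $\Gamma$ maximizes $\operatorname{tr}[(A(w^\star)-(\lambda-\eta)\mathbf I)\Gamma']$ over this set. Hence $\Gamma$ equals $\mathbf I/k$ on all eigenspaces with eigenvalue above $\lambda-\eta$. Since $\operatorname{tr}\Gamma<1$, we get $\lambda_k(A(w^\star))\le\lambda-\eta$. By (i), $|y-P_Vy|\le\eta$. This also holds if $y=0$.

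Consider the convex set of matrices $\Gamma'$ with $0\preceq\Gamma'\preceq P_V/k$ and $\operatorname{tr}\Gamma'=\operatorname{tr}\Gamma$. The maximum of $\operatorname{tr}A(w)\Gamma'$ over it is a weighted sum of the top $k$ eigenvalues of the compression, with total weight at most one. By (ii) and the net, this maximum is at least $\operatorname{tr}A(w)\Gamma-O(\eta)$ for every unit $w$. By separation, some $\Gamma'$ in the set has $|\mathcal A(\Gamma')-\mathcal A(\Gamma)|=O(\eta)$.

Finally, let $x=P_Vy+\Gamma'^{1/2}\xi\in V$ with $\xi$ standard Gaussian. For symmetric $A$, the variance of $x^\top Ax$ is at most $6\|A\|^2/k$. Thus, for some $\xi$, all $p+1$ forms and $|x|^2$ are within $O(\eta)$ of their means. Normalize this $x$. ∎

*Proof of Theorem 1(a).* For $|w|\le2$, Lagrange interpolation writes $A(w)^j\Omega$ as a combination of its grid values, with total absolute weight $2^{O(T)}$. On the grid, $\|A(w)\|=O(T)$. Hence $O(T\log T)$ bits per entry give the precision required by Lemma 1.

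The set $\mathcal W$ is independent of $\Omega$. A union bound shows that $V$ satisfies Lemma 2 with probability at least $2/3$. Step 4 then finds objective value $f^\star-O(\eta)$, and Step 5 changes it by $O(\eta)$. There are $O(kT^{p+2})$ products, so the total cost is $O(JkT^{p+3}\log T)$. ∎

## 5. PROOF OF THE LOWER BOUND

Put $I'=I-9$ and $n=(I'-1)K(K+1)/2$.

### 5.1. From Matrix Pencils to Views

Suppose party $t\in[I']$ holds a pencil $C_t(h)=C_{t0}+\sum_{\alpha=1}^nh_\alpha C_{t\alpha}$ acting on $\mathbb R^D$, whose coefficients have norm $O(1)$. Define $\rho(h,z)^2=\sum_t|C_t(h)z|^2$.

**Lemma 3** *There are a number $f_0$ and $I$ views, with $O(D)$ rows and orthonormal columns, such that*
$$\Omega\Big(\min\Big\{1,\inf_{h,\ |z|=1}\rho(h,z)^2\Big\}\Big)\le f_0-f^\star\le O\Big(\min_{|h|^2\le1/2,\ |z|=1}\rho(h,z)^2\Big).$$
*The number $f_0$ and nine views do not depend on the pencils. Each party can form one of the other views from its own pencil.*

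*Proof.* **Hubs and leaves.** Three views are *hubs*, with variables $Z_0\in\mathbb R^{K\times K}$, $Z\in\mathbb R^{DK\times K}$ and $Y$. The matrix $Y$ stacks blocks $Y_\alpha\in\mathbb R^{K\times K}$ and $Y'_\alpha\in\mathbb R^{DK\times K}$ for $\alpha\in[n]$, and one $K\times K$ slack block. Let $W=(Z;Y)$ and $\Xi=(Z_0;W)$ be vertical stacks.

The other $I-3$ views are *leaves*, supported on disjoint sets of rows. On its own rows, leaf $i$ equals $(B_i^{1/2};(\mathbf I-B_i)^{1/2})$ for some $0\preceq B_i\preceq\mathbf I$. Take the matrix equal to $(\mathbf I;0)/\sqrt{I-3}$ on the rows of every leaf, and split its columns into the three hub views. Maximizing over the leaf variables gives
$$f^\star=\frac2{\sqrt{I-3}}\max_\Xi F(\Xi),\qquad F(\Xi)=\sum_i\operatorname{tr}(\Xi^\top B_i\Xi)^{1/2},$$
subject to $Z_0^\top Z_0=Z^\top Z=Y^\top Y=\mathbf I$.

Taking $B_i=\mathbf I/3+B_i'$, a leaf can realize any form $\mathbf I+\Xi^\top B_i'\Xi$ with $B_i'$ symmetric and $\|B_i'\|\le1/3$. Since $F$ is invariant under right multiplication by orthogonal matrices, we may assume $Z_0=\mathbf I$ in the analysis. We will use the concavity inequality
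$$\operatorname{tr}\Phi^{1/2}\le\operatorname{tr}\Phi_0^{1/2}+\tfrac12\operatorname{tr}[\Phi_0^{-1/2}(\Phi-\Phi_0)],\qquad\Phi_0\succ0. \tag{2}$$

**Forcing scalar blocks.** Call $W$ *scalar* if each of its $K\times K$ blocks is a multiple of $\mathbf I$. Let $\gamma$ be the Frobenius distance from $W$ to the linear space of scalar matrices.

Let $\Delta_1,\Delta_2$ be the permutation matrices of $j\mapsto-j$ and $j\mapsto1-j$ modulo $K$. Let $\Delta_3=\operatorname{diag}(-1,1,\dots,1)$. These symmetric involutions generate the cyclic shift and all diagonal sign matrices, so only multiples of $\mathbf I$ commute with all three. For each of the six choices $\Delta=\pm\Delta_j$, use a leaf with form
$$Z_0^\top\big[(\mathbf I+\tfrac{\Delta}{20})^{-2}-\tfrac{\Delta}{10}\big]Z_0+\tfrac1{20}W^\top(\mathbf I\otimes\Delta)W.$$
Apply (2) with $\Phi_0=(\mathbf I+\Delta/20)^{-2}$ and add the bounds for $\Delta$ and $-\Delta$. Since $W^\top W=2\mathbf I$, the six leaves contribute at most
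$$F_1-\tfrac1{800}\sum_{j=1}^3\|(\mathbf I\otimes\Delta_j)W-W\Delta_j\|_F^2\le F_1-c_K\gamma^2. \tag{3}$$
Here $F_1$ and $c_K>0$ depend only on $K$. Every feasible scalar $W$ attains $F_1$.

**Encoding the pencils.** The $I'$-tuples of symmetric $K\times K$ matrices with sum zero form a space of dimension $n$. Let $(S_{t\alpha})_{t\in[I']}$, $\alpha\in[n]$, be an orthonormal basis. For a small constant $\beta>0$, set
$$H_t=Z_0+\beta\sum_\alpha S_{t\alpha}Y_\alpha,\qquad E_t=Z+\beta\sum_\alpha(\mathbf I\otimes S_{t\alpha})Y'_\alpha,$$
$$\Theta_t=(C_{t0}\otimes\mathbf I)Z+\sum_\alpha(C_{t\alpha}\otimes\mathbf I)Y'_\alpha.$$
Party $t$ uses the leaf with form $\Phi_t=H_t^\top H_t-\beta^2E_t^\top E_t-\beta^2\Theta_t^\top\Theta_t$. It is realizable with $\|B_t'\|=O(\beta)$.

Put $\mathcal D_t=E_t-ZH_t$ and $\widetilde H_t=H_t-\frac{\beta^2}{1-\beta^2}Z^\top\mathcal D_t$. Then $\sum_t\mathcal D_t=0$ and $\sum_t\widetilde H_t=I'\mathbf I$. Completing the square gives
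$$\Phi_t\preceq(1-\beta^2)\widetilde H_t^\top\widetilde H_t-\beta^2(\mathcal D_t^\top\mathcal D_t+\Theta_t^\top\Theta_t). \tag{4}$$

For small $\beta$, the symmetric part of $\widetilde H_t$ is at least $\mathbf I/2$. Let $\Sigma_t$ be its skew part. Every orthogonal $O$ then satisfies
$$\langle O-\mathbf I,\widetilde H_t\rangle\le-\tfrac14\|O-\mathbf I\|_F^2+\|O-\mathbf I\|_F\|\Sigma_t\|_F\le\|\Sigma_t\|_F^2.$$
Thus $\|\widetilde H_t\|_*\le\operatorname{tr}\widetilde H_t+\|\Sigma_t\|_F^2$. The map $W\mapsto\widetilde H_t$ is $O(\beta)$-Lipschitz on $\|W\|_F^2\le2K$, and its value is symmetric when $W$ is scalar. Hence $\|\Sigma_t\|_F=O(\beta\gamma)$.

Fix $\beta$ so small that $\sum_t\|\Sigma_t\|_F^2\le c_K\gamma^2/2$. With $F_0=F_1+\sqrt{1-\beta^2}\,I'K$, inequalities (2)–(4) give
$$F_0-F(\Xi)\ge\tfrac{c_K}2\gamma^2+\tfrac{\beta^2}4\sum_t\big(\|\mathcal D_t\|_F^2+\|\Theta_t\|_F^2\big). \tag{5}$$

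**The two bounds.** Let the scalar matrix nearest to $W$ have blocks $z\otimes\mathbf I$, $h_\alpha\mathbf I$ and $u_\alpha\otimes\mathbf I$ in place of $Z$, $Y_\alpha$ and $Y'_\alpha$. At this matrix,
$$\sum_t\|\mathcal D_t\|_F^2=\beta^2\sum_\alpha|u_\alpha-h_\alpha z|^2,\qquad\|\Theta_t\|_F^2=K\Big|C_{t0}z+\sum_\alpha C_{t\alpha}u_\alpha\Big|^2.$$
Moving to it changes $\mathcal D_t$ and $\Theta_t$ by $O(\gamma)$, and $|z|\ge1-\gamma$. By (5), $\rho(h,z)^2=O(F_0-F)$. Either $|z|\ge1/2$ or $F_0-F=\Omega(1)$, so the left inequality follows with $f_0=2F_0/\sqrt{I-3}$.

Conversely, let $|z|=1$ and $|h|^2\le1/2$. Take the scalar matrix with $u_\alpha=h_\alpha z$ and slack block $\sqrt{1-2|h|^2}\,\mathbf I$. It is feasible, and $\Phi_t=(1-\beta^2)H_t^2-\beta^2|C_t(h)z|^2\mathbf I$. Hence $F\ge F_0-O(\rho(h,z)^2)$. ∎

### 5.2. The Hidden-Word Problem

Let $m$ be a large even integer. All $o(1)$ terms refer to $m\to\infty$. Set
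$$M=m^n,\quad d=M^6,\quad q=\lfloor I'/4\rfloor,\quad\delta=M^{-4/q},\quad r=M\delta^4,\quad\Lambda=\delta^2rd/16.$$

**Public rotations.** A *word* is an element $s\in[m]^n$. For $j\in[2n]$, define the linear form $\phi_j(s)=\sum_\alpha j^{\alpha-1}s_\alpha$. On words, these forms take values in $[m']$ for some $m'=O(m)$. Any $n$ of the values determine $s$, by the Vandermonde determinant. A *public family* is
$$R_s=O_{2n,\phi_{2n}(s)}\cdots O_{1,\phi_1(s)},$$
where the $O_{j,b}$ are independent Haar matrices in $SO(d)$, known to everyone. For $s\ne s'$, the matrix $R_s^\top R_{s'}$ is Haar distributed.

**Private rotations.** Take $2q$ independent public families $R_{t,s}$ and a fixed unit vector $v_0$. Party $t$ holds $U_t\in SO(d)$. Define
$$x_0(s)=v_0,\qquad y_t(s)=R_{t,s}x_{t-1}(s),\qquad x_t(s)=U_ty_t(s).$$
Define $x'_{2q}(s)$ in the same way, using $2q$ other parties and independent public families. The input consists of $L$ copies of this pair of chains. The copies share the public families, so each party holds $L$ rotations.

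**Two distributions.** Let $\sigma>0$ be a small constant. Let $\pi$ be the density of $v+\sigma\xi/\sqrt d$, with $v$ uniform on the unit sphere and $\xi$ standard Gaussian.

Under $\mathbb P_0$, all private rotations are independent and Haar. Under $\mathbb P_1$, choose a uniform word $s$, a uniform copy $l$, and a point with density $\pi$. Given the public families, draw the two chains of copy $l$ independently. Each is conditioned on its noisy endpoint, $x_{2q}(s)+\sigma\xi/\sqrt d$ or $x'_{2q}(s)+\sigma\xi'/\sqrt d$, being that point. The other copies remain Haar.

Each noise vector is still marginally Gaussian. Hence, with $\mathbb P_1$-probability $1-o(1)$, copy $l$ has $|x_{2q}(s)-x'_{2q}(s)|\le3\sigma$.

**Lemma 4** *The parties can locally form pencils with $D=O(mdL)$ and coefficients of norm $O(1)$ such that:*

- *with $\mathbb P_1$-probability $1-o(1)$, some unit $z$ and $|h|^2\le1/2$ have $\rho(h,z)\le3\sigma/m$;*
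- *with $\mathbb P_0$-probability at least $1-Lm^{O(1)}e^{-d/8}$, all unit $z$ and all $h$ have $\rho(h,z)=\Omega(1/m)$.*

*The hidden constants do not depend on $\sigma$.*

*Proof.* Follow the first chain forward and the second backward, absorbing each private rotation into an adjacent public factor. Acting on all copies at once, this gives a product $F_{\ell,b_\ell}\cdots F_{1,b_1}$ of block diagonal orthogonal matrices on $(\mathbb R^d)^L$. Here $\ell=8qn$, and $b_j=\phi_{(j)}(s)$ for one of the linear forms $\phi_{(j)}$. For each $j$, one party knows all the $F_{j,b}$.

Let $\Pi$ project each copy onto $v_0^\perp$. Use variables $z_{j,b}\in(\mathbb R^d)^L$ for $j\in[\ell]$ and $b\in[m']$. The rows of the pencils are $1/m$ times the following expressions, each assigned to a party that knows it:
$$\big(b-m\sqrt{2n}\,\phi_{(j)}(h)\big)z_{j,b},\qquad\sum_bz_{j+1,b}-\sum_bF_{j,b}z_{j,b}\quad(j<\ell),$$
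$$\Pi\sum_bz_{1,b},\qquad\Pi\sum_bF_{\ell,b}z_{\ell,b}.$$

Under $\mathbb P_1$, take $h=s/(m\sqrt{2n})$. Place the trajectory of $v_0$ in copy $l$ of the variables $z_{j,b_j}$, and normalize. Only the last expression is nonzero, and its norm is at most $3\sigma$.

Under $\mathbb P_0$, each fixed sequence $(b_j)\in[m']^\ell$ sends $v_0$ to a uniform unit vector in each copy. With the stated probability, all these vectors have inner product at most $1/2$ with $v_0$ in absolute value. Assume this event.

Fix $h$ and a unit $z$, and put $\tau=m\rho(h,z)$. Let $b_j\in[m']$ be nearest to $m\sqrt{2n}\,\phi_{(j)}(h)$. By Cauchy–Schwarz and the convergence of $\sum_{i\ge1}(i-\frac12)^{-2}$, we have $\sum_{b\ne b_j}|z_{j,b}|=O(\tau)$.

Let $v=(\mathbf I-\Pi)z_{1,b_1}$. The remaining rows show that every $z_{j,b_j}$ is within $O(\tau)$ of $F_{j-1,b_{j-1}}\cdots F_{1,b_1}v$, and that
$$|v|/2\le|\Pi F_{\ell,b_\ell}\cdots F_{1,b_1}v|=O(\tau).$$
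Therefore $1=|z|=O(\tau)$. ∎

### 5.3. Small Subspaces Serve Few Words

We use two standard facts.

- For fixed $d_1\times d_2$ matrices $B_b$, independent uniform signs, and standard basis vectors $e_b$ [18, Theorem 4.1.1],
$$\mathbb E\Big\|\sum_b\pm B_b\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\|\sum_be_b\otimes B_b\Big\|,\Big\|\sum_be_b^\top\otimes B_b\Big\|\Big\}. \tag{6}$$
- Let a function of independent Haar matrices in $SO(d)$ be $\lambda$-Lipschitz in their joint Frobenius norm. It exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/(24\lambda^2)}$ [19, Theorem 5.17].

The iteration of (6) below goes back to Haagerup and Pisier [20]. Using concentration to handle all matrix coefficients at once follows Pisier [21].

**Lemma 5** *With probability $1-o(1)$, a public family satisfies*
$$\frac1M\sum_s\|P_VR_sP_{V'}\|=O(\delta^{4/3}\log^nm)$$
*simultaneously for all subspaces $V,V'$ of dimension at most $r$.*

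*Proof.* For a tuple $a=(a_s)$ of $M\times M$ matrices, define the norm
$$\|a\|_{rc}=\max\Big\{\Big\|\sum_sa_sa_s^\top\Big\|,\Big\|\sum_sa_s^\top a_s\Big\|\Big\}^{1/2}.$$
We first show that, with probability $1-o(1)$,
$$\Big\|\sum_sR_s\otimes a_s\Big\|\le O(\log^nm)\|a\|_{rc}\quad\text{for all }a. \tag{7}$$

Fix $a$ with $\|a\|_{rc}\le1$. Since $d$ is even, multiplying the $O_{j,b}$ by independent signs preserves their law. Apply (6) successively for $j=1,\dots,2n$, bounding each maximum by a sum. The expected norm is at most $O(\log^nm)$ times the sum, over $S\subseteq[2n]$, of the expected norms of
$$\sum_se_{\phi_S(s)}e_{\phi_{S^c}(s)}^\top\otimes R_s\otimes a_s,\qquad\phi_S=(\phi_j)_{j\in S}.$$
If $|S|\ge n$, then $\phi_S$ is injective. The Gram matrix of the columns is then block diagonal, with blocks bounded by $\mathbf I\otimes\sum_sa_s^\top a_s$. Otherwise the same argument applies to the rows. Each displayed matrix thus has norm at most one.

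The left side of (7) is $M\sqrt{2n}$-Lipschitz in the $O_{j,b}$. It exceeds its mean by one with probability $e^{-\Omega(M^4)}$. A union bound over a $\frac12$-net of the unit ball of $\|\cdot\|_{rc}$, of size at most $5^{M^3}$, proves (7).

Now choose unit vectors $u_s\in V$ and $u'_s\in V'$ with $u_s^\top R_su'_s=\|P_VR_sP_{V'}\|$. Let $B$ and $B'$ have these vectors as columns. Let $\alpha_s$ and $\alpha'_s$ be the projections of $e_s$ onto the row spaces of $B$ and $B'$. Then
$$u_s=B\alpha_s,\qquad\sum_s\alpha_s\alpha_s^\top\preceq\mathbf I,\qquad\sum_s|\alpha_s|^2\le r,$$
and likewise with primes.

Put $\tau=\delta^{4/3}$. All but $2r/\tau^2=2\tau M$ words have $|\alpha_s|,|\alpha'_s|\le\tau$. Set $a_s=\alpha_s\alpha_s'^\top$ for these words and $a_s=0$ for the others, so that $\|a\|_{rc}\le\tau$. Test (7) against the vectorizations of $B$ and $B'$, each of norm $\sqrt M$. The retained words contribute $O(M\tau\log^nm)$ to $\sum_su_s^\top R_su'_s$. The others contribute at most $2\tau M$. ∎

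### 5.4. Limited Information Leaves Most Endpoints Random

The next lemma says that limited information about a rotation matters mainly on a small subspace. It plays the role of the fixed coordinates in query-to-communication lifting [22].

**Lemma 6** *Let the law of $U\in SO(d)$ have relative entropy at most $\Lambda$ with respect to Haar measure. There is a subspace $V$ of dimension at most $r$ with the following property. Let $\psi:\mathbb R^d\to\mathbb R$ be $\lambda$-Lipschitz, and let $y,y'$ be unit vectors with $|P_Vy|,|P_Vy'|\le\delta$. Then, for $a=P_V(y-y')$,*
$$|\mathbb E\psi(Uy)-\mathbb E\psi(Uy'+Ua)|\le6\delta\lambda|y-y'|. \tag{8}$$

*Proof.* Start from $V=\{0\}$. Suppose there are a unit vector $x$, a unit vector $w\perp V+\mathbb Rx$, and a measurable vector field $g$ with $|g|\le1$ and $\mathbb E\langle g(Ux),Uw\rangle>\delta$. Add $x$ and $w$ to $V$, and repeat.

Suppose this continues for $j=\lfloor r/2\rfloor$ steps, and let $S=\sum_{i\le j}\langle g_i(Ux_i),Uw_i\rangle$. Under Haar measure, condition on $Ux_i$ and the images of all earlier vectors. Then $Uw_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. A uniform unit vector $\theta\in\mathbb R^{d'}$ satisfies $\mathbb Ee^{\langle u,\theta\rangle}\le e^{|u|^2/(2d')}$. Hence $\mathbb E_{\rm Haar}e^{tS}\le e^{jt^2/d}$.

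The entropy variational inequality now gives $tj\delta\le\Lambda+jt^2/d$. With $t=\delta d/2$, this yields $j\le r/4$, a contradiction. So the process stops with $\dim V\le r$.

To prove (8), rescale the $V^\perp$ component of $y'+a$ to obtain a unit vector $y''$. Then $P_Vy''=P_Vy$, $|y''-y'-a|\le2\delta|a|$, and $|y-y''|\le2|y-y'|$.

Join $y$ to $y''$ by rotating only the $V^\perp$ component, along an arc of length at most $4|y-y'|$. The velocity is orthogonal to $V$ and to the current point. For smooth $\psi$, the stopping condition with $g=\pm\nabla\psi/\lambda$ bounds the change of $\mathbb E\psi(U\cdot)$ along the arc by $4\delta\lambda|y-y'|$. Moving from $y''$ to $y'+a$ adds at most $2\delta\lambda|y-y'|$. Mollification gives the general case. ∎

Let $\mathcal G_t$ be the Gram matrix of the $M$ vectors $y_t(s)$. Write TV for total variation distance.

**Lemma 7** *Fix public families satisfying Lemma 5. Let $U_1,\dots,U_{2q}$ be independent, each with relative entropy at most $\Lambda$ with respect to Haar measure. Let $\pi_s$ be the density of $x_{2q}(s)+\sigma\xi/\sqrt d$. Then, uniformly over such laws,*
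$$\frac1M\sum_s\operatorname{TV}(\pi_s,\pi)\le o(1)+\delta^2\sum_t\mathbb E\|\mathcal G_t\|.$$

*Proof.* Let $V_t$ be the subspace given by Lemma 6 for $U_t$. Let $\mathcal S_t$ be the set of unit vectors $y$ with $|P_{V_t}y|\le\delta$. Call $s$ *good* if
$$\mathbb E\|P_{V_t}R_{t,s}U_{t-1}P_{V_{t-1}}\|\le\delta\quad\text{for every even }t.$$
Apply Lemma 5 to $V_t$ and $U_{t-1}V_{t-1}$, for each value of $U_{t-1}$. By Markov's inequality, all but an $o(1)$ fraction of the words are good.

Fix a good $s$, an even $t$, and a $\lambda$-Lipschitz function $\psi_t:\mathbb R^d\to[0,1]$. By (8), the increments of $y\mapsto\mathbb E\psi_t(U_ty)$ on $\mathcal S_t$ are at most
$$\lambda\big(|P_{V_t}(y-y')|+6\delta|y-y'|\big).$$
By McShane extension and clipping, this function extends from $\mathcal S_t$ to some $\varphi:\mathbb R^d\to[0,1]$ with the same bound. In particular, $\varphi$ is $2\lambda$-Lipschitz.

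Apply (8) again, to $\varphi\circ R_{t,s}$ and $U_{t-1}$. On $\mathcal S_{t-1}$, the function $y\mapsto\mathbb E\varphi(R_{t,s}U_{t-1}y)$ has Lipschitz constant at most
$$12\delta\lambda+\lambda\big(\mathbb E\|P_{V_t}R_{t,s}U_{t-1}P_{V_{t-1}}\|+6\delta\big)\le19\delta\lambda.$$
Extend it in the same way and compose with $R_{t-1,s}$. This gives a $19\delta\lambda$-Lipschitz function $\psi_{t-2}:\mathbb R^d\to[0,1]$. For any unit starting vector independent of the rotations,
$$|\mathbb E\psi_t(x_t)-\mathbb E\psi_{t-2}(x_{t-2})|\le\Pr[y_t\notin\mathcal S_t]+\Pr[y_{t-1}\notin\mathcal S_{t-1}]. \tag{9}$$

For a measurable set $\mathcal B$, start with $\psi_{2q}(x)=\Pr[x+\sigma\xi/\sqrt d\in\mathcal B]$, which is $\sqrt d/\sigma$-Lipschitz. After $q$ steps, $\psi_0$ has Lipschitz constant at most $(19\delta)^q\sqrt d/\sigma=o(1)$.

Use (9) for two starting vectors: $v_0$ and a uniform unit vector. In the second case, every $y_t$ and $x_t$ is uniform. The noisy endpoint then has density $\pi$, and $\Pr[y_t\notin\mathcal S_t]\le r/(d\delta^2)=o(1)$. Since $\psi_0$ is constant on the sphere up to $o(1)$, taking the supremum over $\mathcal B$ gives
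$$\operatorname{TV}(\pi_s,\pi)\le o(1)+\sum_t\Pr[y_t(s)\notin\mathcal S_t].$$
Finally, $\sum_s|P_{V_t}y_t(s)|^2\le r\|\mathcal G_t\|$. Average over $s$, and use Markov's inequality with $r/(M\delta^2)=\delta^2$. ∎

### 5.5. Proof of Theorem 1(b)

We first show that distinguishing $\mathbb P_0$ from $\mathbb P_1$ with constant advantage takes $\Omega(L\Lambda)$ bits. The argument uses rectangles under a product distribution, as in [23].

Suppose a protocol uses $b=o(L\Lambda)$ bits. By padding, assume $b\to\infty$. Condition on its randomness and on the public families. Each transcript then corresponds to a product set $\mathcal R$ of private inputs. Except with $\mathbb P_0$-probability $2^{-b}$, the realized set has $\mathbb P_0(\mathcal R)\ge4^{-b}$.

Given $\mathcal R$, the parties remain independent. By superadditivity, the relative entropies of all their individual rotations sum to at most $b\ln4$. Thus all but an $o(1)$ fraction of the $L$ copies satisfy the entropy hypothesis of Lemma 7.

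Let $\pi_{s,l}$ and $\pi'_{s,l}$ be the densities of the two noisy endpoints in copy $l$, under $\mathbb P_0$ given $\mathcal R$. Before conditioning, each off-diagonal entry of $\mathcal G_t$ has second moment $1/d$. So $\mathbb E_0\|\mathcal G_t\|\le1+M/\sqrt d\le2$. Averaging Lemma 7 over transcripts and public families gives
$$\mathbb E_0\,\mathbb E_{s,l}\operatorname{TV}(\pi_{s,l},\pi'_{s,l})=o(1).$$
Bayes' rule and Cauchy–Schwarz give
$$\frac{\mathbb P_1(\mathcal R)}{\mathbb P_0(\mathcal R)}=\mathbb E_{s,l}\int\frac{\pi_{s,l}\pi'_{s,l}}{\pi}\ge\mathbb E_{s,l}\Big(\int\sqrt{\pi_{s,l}\pi'_{s,l}}\Big)^2\ge1-2\,\mathbb E_{s,l}\operatorname{TV}(\pi_{s,l},\pi'_{s,l}).$$
The total variation distance between the two laws of the transcript and public data is $\mathbb E_0(1-\mathbb P_1(\mathcal R)/\mathbb P_0(\mathcal R))_+=o(1)$. This proves the claim.

Now apply Lemmas 3 and 4, with $L=\Theta(J/(md))$ copies and zero rows as padding. For a constant $c>0$ and small enough $\sigma$, the two events in Lemma 4 imply, respectively,
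$$f_0-f^\star\le c/m^2\qquad\text{and}\qquad f_0-f^\star\ge2c/m^2.$$
Let $m$ be the largest even integer with $c/m^2\ge4\epsilon$, so that $m=\Theta(\epsilon^{-1/2})$. The lower bound on $J$ ensures $L\ge1$. The upper bound ensures $Lm^{O(1)}e^{-d/8}=o(1)$.

Run an $\epsilon$-accurate SUMCOR protocol on these views. Each node then sends $X_iQ_i$, rounded to a net of the Frobenius ball. With $O(J\log(1/\epsilon))$ further bits, the server learns the attained objective within $\epsilon$ and distinguishes the two distributions. Hence
$$\mathsf B(J,\epsilon)+O(J\log(1/\epsilon))=\Omega(L\Lambda)=\Omega\big(Jm^{\,n-24n/q-1}\big).$$

Put $K_2=K(K+1)/2$. Since $n=(I-10)K_2$, $q\ge(I-12)/4$ and $I\ge111$, we have $24n/q\le98K_2$. The exponent of $m$ is therefore at least $(I-109)K_2$. For small $\epsilon$, giving up one more factor $m^{K_2}$ absorbs the constants and the logarithmic term. ∎

## 6. CONCLUSION

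This work bounded the number of bits needed to solve distributed SUMCOR GCCA globally. For many views and polynomially large $J$, the optimal exponent of $1/\epsilon$ is asymptotically half the number of scalar constraints. The worst-case efficiency of quantized MAX-VAR therefore does not extend to SUMCOR.

The lower bound concerns global objective accuracy, with no growth or eigengap promise. It does not restrict convergence to stationary points, and it says nothing for $I\le110$. We did not optimize that constant, and the exact exponent for few views is not determined here.

## 7. REFERENCES

[1] D. R. Hardoon, S. Szedmak, and J. Shawe-Taylor, "Canonical correlation analysis: An overview with application to learning methods," *Neural Computation*, vol. 16, 2004.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, 1971.

[3] X. Fu, K. Huang, M. Hong, N. D. Sidiropoulos, and A. M.-C. So, "Scalable and flexible multiview MAX-VAR canonical correlation analysis," *IEEE Trans. Signal Process.*, vol. 65, 2017.

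[4] S. Shrestha and X. Fu, "Communication-efficient distributed MAX-VAR generalized CCA via error feedback-assisted quantization," in *Proc. IEEE ICASSP*, 2022.

[5] S. Shrestha and X. Fu, "Communication-efficient federated linear and deep generalized canonical correlation analysis," arXiv:2109.12400.

[6] X. Fu et al., "Efficient and distributed generalized canonical correlation analysis for big multiview data," *IEEE Trans. Knowl. Data Eng.*, vol. 31, 2019.

[7] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Hong, "Structured SUMCOR multiview canonical correlation analysis for large-scale data," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[8] J. Rupnik, P. Skraba, J. Shawe-Taylor, and S. Guettes, "A comparison of relaxations of multiset cannonical correlation analysis and applications," arXiv:1302.0974.

[9] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, 1993.

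[10] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, 2016.

[11] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[13] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[14] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[15] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation*. AMS, 2002.

[16] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," in *Proc. NeurIPS*, 2015.

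[17] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[18] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[20] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," *Duke Math. J.*, vol. 71, 1993.

[21] G. Pisier, "Random matrices and subexponential operator spaces," *Israel J. Math.*, vol. 203, 2014.

[22] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *Proc. FOCS*, 2017.

[23] L. Babai, P. Frankl, and J. Simon, "Complexity classes in communication complexity theory," in *Proc. FOCS*, 1986.
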